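\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tl}{\widetilde\lambda}

\title{A short convergence analysis of accelerated primal-dual algorithms with Tikhonov regularization for separable nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linearly constrained separable convex problems, Li, Zhao and Sun obtained a joint algorithm and a splitting algorithm from a mixed-order dynamical system. Their main theorems assert nonergodic $\cO(1/\beta_k)$ rates and strong convergence to the minimal norm solution. We give one short proof of all these theorems under the original hypotheses. A single inner product yields a three-term energy inequality for both algorithms. The feasibility rate follows because a shifted multiplier, which the algorithms already compute, is updated by convex combinations. The same inequality gives strong convergence without the Tikhonov approximation curve. An example shows that the ball condition in the strong convergence theorem cannot be deleted.
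\end{abstract}

\section{Introduction}

We work in real Hilbert spaces $\mathcal X,\mathcal Y,\mathcal Z$ and study the problem
\begin{equation}\label{P}
\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \Phi(x,y):=f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b.
\end{equation}
Here $f,g$ are proper lower semicontinuous convex functions, $A,B$ are bounded linear operators into $\mathcal Z$, and $b\in\mathcal Z$. With $u=(x,y)$ and $Ku=Ax+By$, the Lagrangian and the augmented Lagrangian are
\[
\cL(u,\lambda)=\Phi(u)+\langle\lambda,Ku-b\rangle,\qquad
\cL_\theta(u,\lambda)=\cL(u,\lambda)+\tfrac\theta2\|Ku-b\|^2 .
\]
As in the theorems of \cite{LZS}, the set $\Omega$ of saddle points of $\cL$ is assumed nonempty. The solution set $\mathbb S$ of \eqref{P} is then nonempty, closed and convex, so it has a unique element $\bar u$ of minimal norm. If $(u^*,\lambda^*)\in\Omega$, then $(\bar u,\lambda^*)\in\Omega$ too, because $K\bar u=b$ and $\Phi(\bar u)=\Phi(u^*)$.

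\subsection{Literature review}

Sun et al.\ \cite{SZT} approached \eqref{P} through a Tikhonov regularized system of second order in the primal variables and first order in the multiplier. Luo and Zhang \cite{LZ} discretized a related system without regularization and obtained splitting methods with nonergodic rates. Building on both works, Li, Zhao and Sun \cite{LZS} introduced the two algorithms considered here. Their Theorems 1 and 2 give the rates, and their Theorems 3 and 4 give strong convergence. We know of no other proof of these theorems.

For the rates, \cite{LZS} computes the increments of four energy components and then treats each algorithm separately. Feasibility is deduced from a lemma on weighted sums of vectors; see He et al.\ \cite[Lemma 4]{HHF}. When the step size and the time scale are tied by an equality, Luo \cite{Luo} instead obtains feasibility from a conserved combination of the multiplier and the constraint residual.

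For strong convergence, \cite{LZS} follows the three-case argument of Attouch et al.\ \cite{ACR} (see also \cite{AL}), which compares the iterates with the minimizers of regularized problems. That argument gives convergence of the whole sequence if the iterates eventually remain inside, or eventually remain outside, the ball of radius $\|\bar u\|$. For other systems, Li and Xiao \cite{LX} and Li, He and Xiao \cite{LHX} recently removed this condition. The paper \cite{LHX} also replaces the regularized minimizers by a weak compactness argument. It treats unconstrained problems with power-law parameters and does not cover the present algorithms.

\subsection{Main contributions}

We prove Theorems 1--4 of \cite{LZS} using only elementary convex analysis and weak compactness. There are three simplifications.
\begin{itemize}
\item[(i)] Pairing the optimality condition with one vector gives the inequality
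$\cE_{k+1}+w_kN(u_{k+1})\le\cE_k$, where $w_k\ge0$ and $N(u)=\frac12(\|u\|^2-\|u^*\|^2)$. It serves both algorithms and both kinds of conclusion.
\item[(ii)] The iterate $u_k$ and the shifted multiplier $\tl_k=\lambda_k-\delta\beta_k(Ku_k-b)$ are running averages of sequences controlled by the energy. Boundedness and the feasibility rate follow at once, with no auxiliary lemma.
\item[(iii)] The iterates are asymptotically feasible and optimal, so strong convergence reduces to an upper bound on $\|u_k\|$. Where such a bound is needed, (i) supplies it. The regularized minimizers and the third case of the usual argument disappear.
\end{itemize}
Our energy is that of \cite{LZS}, up to normalization. Testing at an extrapolated point is standard for accelerated methods \cite{Tseng,LZ}, and the square completed in \eqref{T3} is familiar from the analysis of ADMM \cite{HY}. Item (ii) is an inequality version of the conservation law in \cite{Luo}. The compactness step in (iii) is classical, and its use in place of the regularized minimizers is shared with \cite{LHX}.

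\subsection{Outline}

Section 2 recalls the algorithms. Sections 3 and 4 prove the rates and the strong convergence. Section 5 records the one-block case. Section 6 contains two examples, which the proofs do not use.

\section{The accelerated algorithms}

Fix $\delta,\gamma>0$, constants $\mu_f,\mu_g\ge0$, and sequences $\alpha_k,\beta_k>0$ and $\epsilon_k\ge0$. Start from any $u_1=(x_1,y_1)$ and $\lambda_1$, with $(Z_1,H_1)=\gamma u_1$. At step $k$, put
\[
s_k=\alpha_k\beta_k,\qquad \theta_k=s_k+\delta\beta_k,\qquad r_k=Ku_k-b,\qquad \tl_k=\lambda_k-\delta\beta_kr_k,
\]
and define the proximal terms
\begin{align*}
P_k(x)&=\frac{\eta_{f,k}}{2s_k}\Big\|x-x_k-\frac{Z_k-\gamma x_k}{\eta_{f,k}}\Big\|^2+\frac{\epsilon_k}2\|x\|^2,
&\eta_{f,k}&=\gamma+\frac1{\alpha_k}+\mu_f\delta\beta_k,\\
R_k(y)&=\frac{\eta_{g,k}}{2s_k}\Big\|y-y_k-\frac{H_k-\gamma y_k}{\eta_{g,k}}\Big\|^2+\frac{\epsilon_k}2\|y\|^2,
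&\eta_{g,k}&=\gamma+\frac1{\alpha_k}+\mu_g\delta\beta_k.
\end{align*}
The two algorithms of \cite{LZS} differ only in the primal step.

\begin{algo}[Joint]\label{A1}
\[
u_{k+1}=\argmin_{x,y}\ \cL_{\theta_k}(x,y,\tl_k)+P_k(x)+R_k(y).
\]
\end{algo}

\begin{algo}[Splitting]\label{A2}
\begin{align*}
x_{k+1}&=\argmin_x\ \cL_{\theta_k}\big(x,y_k,\tl_k+\delta s_kB(H_k-\gamma y_k)\big)+P_k(x),\\
y_{k+1}&=\argmin_y\ \cL_{\theta_k}(x_{k+1},y,\tl_k)+R_k(y).
\end{align*}
\end{algo}

Write $\kappa=\delta\gamma-1$ and $v_k=(Z_k^\delta,H_k^\delta):=\delta(Z_k,H_k)-\kappa u_k$. Both algorithms finish the step with
\[
(Z_{k+1},H_{k+1})=\gamma u_{k+1}+\frac{u_{k+1}-u_k}{\alpha_k},\qquad
\lambda_{k+1}=\lambda_k+s_k(Kv_{k+1}-b).
\]
These definitions give
\begin{equation}\label{v}
v_{k+1}=u_{k+1}+\frac{\delta}{\alpha_k}(u_{k+1}-u_k),
\end{equation}
and therefore
\begin{equation}\label{avg}
\theta_ku_{k+1}=\delta\beta_ku_k+s_kv_{k+1},\qquad \lambda_{k+1}=\tl_k+\theta_kr_{k+1}.
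\end{equation}
To treat the algorithms together, set $\sigma=0$ for Algorithm \ref{A1} and $\sigma=1$ for Algorithm \ref{A2}. Let $M(x,y)=(\mu_fx,\mu_gy)$ and $\|u\|_M^2=\langle Mu,u\rangle$.

\begin{proposition}
Put $\bar\lambda_{k+1}=\lambda_{k+1}-\sigma s_kB(H^\delta_{k+1}-H^\delta_k)$. The optimality condition of the primal step is that, for some $\xi_k\in\partial\Phi(u_{k+1})$,
\begin{equation}\label{opt}
\frac{v_{k+1}-v_k+\kappa(u_{k+1}-u_k)}{\delta}
+s_k\Big[\xi_k+\epsilon_ku_{k+1}+M(v_{k+1}-u_{k+1})+(A^\top\bar\lambda_{k+1},B^\top\lambda_{k+1})\Big]=0 .
\end{equation}
\end{proposition}

\begin{proof}
Direct differentiation and \eqref{v} give
\[
s_k\nabla P_k(x_{k+1})=Z_{k+1}-Z_k+s_k\mu_f(Z^\delta_{k+1}-x_{k+1})+s_k\epsilon_kx_{k+1},
\]
and likewise for $R_k$. Since $\delta(Z_k,H_k)=v_k+\kappa u_k$, it remains to identify the multipliers produced by $\cL_{\theta_k}$. In Algorithm \ref{A1}, and in the $y$-step of Algorithm \ref{A2}, the multiplier is $\tl_k+\theta_kr_{k+1}=\lambda_{k+1}$. In the $x$-step of Algorithm \ref{A2} it is
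\[
\lambda_{k+1}+\delta s_kB(H_k-\gamma y_k)-\theta_kB(y_{k+1}-y_k).
\]
This equals $\bar\lambda_{k+1}$, because $\delta(H_k-\gamma y_k)=H_k^\delta-y_k$ and $\theta_k(y_{k+1}-y_k)=s_k(H_{k+1}^\delta-y_k)$.
\end{proof}

\section{Fast convergence rates}

The following hypotheses are those of \cite{LZS}.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are strongly convex with moduli $\mu_f\ge0$ and $\mu_g\ge0$, where modulus $0$ means convex. The sequence $\{\epsilon_k\}$ is nonincreasing, $\{\beta_k\}$ is nondecreasing with $\beta_k\to+\infty$, and
\[
\kappa\ge0,\qquad \delta\beta_{k+1}\le\theta_k\quad(k\ge1).
\]
For Algorithm \ref{A2} only, we also require
\begin{equation}\label{split}
\|B\|^2(s_{k+1}^2-s_k^2)\le\mu_gs_k\quad(k\ge1).
\end{equation}
\end{assumption}

Fix $(u^*,\lambda^*)\in\Omega$, with $u^*=(x^*,y^*)$, and set
\[
G(u)=\cL(u,\lambda^*)-\cL(u^*,\lambda^*)\ge0,\qquad N(u)=\tfrac12\big(\|u\|^2-\|u^*\|^2\big),\qquad F_k=G+\epsilon_kN .
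\]
The energy is $\cE_k=\delta\beta_kF_k(u_k)+Q_k$, where
\[
Q_k=\frac{\|v_k-u^*\|^2+\kappa\|u_k-u^*\|^2}{2\delta}+\frac{\|\lambda_k-\lambda^*\|^2+\sigma s_k^2\|B(H_k^\delta-y^*)\|^2}{2}.
\]
It is finite for $k\ge2$, even if $\Phi(u_1)=+\infty$.

\begin{lemma}\label{key}
Under Assumption \ref{ass}, both algorithms satisfy, for $k\ge2$,
\begin{equation}\label{main}
\cE_{k+1}+w_kN(u_{k+1})\le\cE_k,\qquad\text{where } w_k:=\theta_k\epsilon_k-\delta\beta_{k+1}\epsilon_{k+1}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $p=\xi_k+K^\top\lambda^*+\epsilon_ku_{k+1}\in\partial F_k(u_{k+1})$. The inner product of \eqref{opt} with $v_{k+1}-u^*$ reads $T_1+T_2+T_3=0$, where
\begin{align*}
T_1&=\delta^{-1}\langle v_{k+1}-v_k+\kappa(u_{k+1}-u_k),\,v_{k+1}-u^*\rangle,\\
T_2&=s_k\langle p+M(v_{k+1}-u_{k+1}),\,v_{k+1}-u^*\rangle,\\
T_3&=s_k\langle\lambda_{k+1}-\lambda^*,\,Kv_{k+1}-b\rangle+s_k\langle\bar\lambda_{k+1}-\lambda_{k+1},\,A(Z_{k+1}^\delta-x^*)\rangle .
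\end{align*}
We bound each term from below with the identity
\begin{equation}\label{sq}
2\langle a-c,a\rangle=\|a\|^2-\|c\|^2+\|a-c\|^2 .
\end{equation}

By \eqref{v}, $\langle u_{k+1}-u_k,v_{k+1}-u^*\rangle\ge\langle u_{k+1}-u_k,u_{k+1}-u^*\rangle$. Hence
\begin{equation}\label{T1}
2\delta T_1\ge\|v_{k+1}-u^*\|^2-\|v_k-u^*\|^2+\kappa\big(\|u_{k+1}-u^*\|^2-\|u_k-u^*\|^2\big).
\end{equation}

Next, \eqref{v}, the strong convexity of $F_k$ and $F_k(u^*)=0$ give
\begin{align*}
s_k\langle p,v_{k+1}-u^*\rangle&=s_k\langle p,u_{k+1}-u^*\rangle+\delta\beta_k\langle p,u_{k+1}-u_k\rangle\\
&\ge\theta_kF_k(u_{k+1})-\delta\beta_kF_k(u_k)+\tfrac{s_k}2\|u_{k+1}-u^*\|_M^2 .
\end{align*}
By \eqref{sq} for the seminorm $\|\cdot\|_M$, the rest of $T_2$ is at least $\frac{s_k}2(\|v_{k+1}-u^*\|_M^2-\|u_{k+1}-u^*\|_M^2)$. Thus
\begin{equation}\label{T2}
T_2\ge\theta_kF_k(u_{k+1})-\delta\beta_kF_k(u_k)+\tfrac12\mu_gs_k\|H_{k+1}^\delta-y^*\|^2 .
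\end{equation}

Finally, let $d=\lambda_{k+1}-\lambda_k$, $q=\sigma s_kB(H^\delta_k-y^*)$ and $q'=\sigma s_kB(H^\delta_{k+1}-y^*)$. Then $\bar\lambda_{k+1}-\lambda_{k+1}=q-q'$. This vanishes if $\sigma=0$, while $s_kA(Z^\delta_{k+1}-x^*)=d-q'$ if $\sigma=1$. In both cases,
\begin{equation}\label{T3}
\begin{aligned}
2T_3&=2\langle\lambda_{k+1}-\lambda^*,d\rangle+2\langle q-q',d-q'\rangle\\
&=\|\lambda_{k+1}-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2+\|q'\|^2-\|q\|^2+\|d+q-q'\|^2 .
\end{aligned}
\end{equation}

We have $\|q'\|^2+\mu_gs_k\|H_{k+1}^\delta-y^*\|^2\ge\sigma s_{k+1}^2\|B(H_{k+1}^\delta-y^*)\|^2$, trivially for $\sigma=0$ and by \eqref{split} for $\sigma=1$. So \eqref{T1}--\eqref{T3} combine to give
\[
\theta_kF_k(u_{k+1})+Q_{k+1}\le\cE_k .
\]
This implies \eqref{main}, since $\theta_kF_k-\delta\beta_{k+1}F_{k+1}=(\theta_k-\delta\beta_{k+1})G+w_kN\ge w_kN$. The inequality $w_k\ge0$ follows from $\theta_k\ge\delta\beta_{k+1}$ and $\epsilon_k\ge\epsilon_{k+1}\ge0$.
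\end{proof}

The last assertion of the next theorem is \cite[Theorems 1 and 2]{LZS}.

\begin{theorem}\label{rates}
Let Assumption \ref{ass} hold, let $\{(u_k,\lambda_k)\}$ come from either algorithm, and let $(u^*,\lambda^*)\in\Omega$. With $S_k=1+\sum_{i<k}\alpha_i\beta_i\epsilon_i$, we have
\begin{gather*}
\|u_k\|+\|\lambda_k\|=\cO\big(\sqrt{S_k}\big),\qquad \|Ax_k+By_k-b\|=\cO\big(\sqrt{S_k}/\beta_k\big),\\
\cL(u_k,\lambda^*)-\cL(u^*,\lambda^*)=\cO(S_k/\beta_k),\qquad|\Phi(u_k)-\Phi(u^*)|=\cO(S_k/\beta_k).
\end{gather*}
In particular, if $\sum_k\alpha_k\beta_k\epsilon_k<+\infty$, then $\{(x_k,y_k,\lambda_k)\}$ is bounded, and the Lagrangian gap, the objective residual and the feasibility violation are all $\cO(1/\beta_k)$.
\end{theorem}

\begin{proof}
Since $w_i=s_i\epsilon_i+\delta\beta_i\epsilon_i-\delta\beta_{i+1}\epsilon_{i+1}$, we have
\begin{equation}\label{w}
\sum_{i=m}^{k-1}w_i\le S_k+\delta\beta_m\epsilon_m-\delta\beta_k\epsilon_k\qquad(k\ge m).
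\end{equation}
Sum \eqref{main} and use $N\ge-\rho$, where $\rho=\frac12\|u^*\|^2$. This gives
\[
\delta\beta_kG(u_k)+Q_k\le\cE_k+\rho\delta\beta_k\epsilon_k\le\cE_2+\rho(S_k+\delta\beta_2\epsilon_2).
\]
Hence $G(u_k)=\cO(S_k/\beta_k)$, and $\|v_k\|$ and $\|\lambda_k\|$ are $\cO(\sqrt{S_k})$.

By \eqref{avg} and $\tl_{k+1}=\lambda_{k+1}-\delta\beta_{k+1}r_{k+1}$,
\[
u_{k+1}=\frac{\delta\beta_k}{\theta_k}u_k+\Big(1-\frac{\delta\beta_k}{\theta_k}\Big)v_{k+1},\qquad
\tl_{k+1}=\frac{\delta\beta_{k+1}}{\theta_k}\tl_k+\Big(1-\frac{\delta\beta_{k+1}}{\theta_k}\Big)\lambda_{k+1}.
\]
Both are convex combinations. So $u_k$ lies in the convex hull of $u_1,v_2,\dots,v_k$, and $\tl_k$ lies in the convex hull of $\tl_1,\lambda_2,\dots,\lambda_k$. As $S_k$ is nondecreasing, $\|u_k\|$ and $\|\tl_k\|$ are $\cO(\sqrt{S_k})$ as well. The two remaining estimates follow from $S_k\ge1$ and
\[
r_k=\frac{\lambda_k-\tl_k}{\delta\beta_k},\qquad \Phi(u_k)-\Phi(u^*)=G(u_k)-\langle\lambda^*,r_k\rangle .\qedhere
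\]
\end{proof}

\begin{remark}
The bound on $u_k$ given in \cite{LZS} has $\delta\gamma-1$ in the denominator. The averaging argument also covers the admissible endpoint $\delta\gamma=1$.
\end{remark}

\section{Strong convergence to the minimal norm solution}

From now on we take $u^*=\bar u$, so that $N(u)=\frac12(\|u\|^2-\|\bar u\|^2)$.

\begin{proposition}\label{sub}
Let Assumption \ref{ass} hold and let $\sum_k\alpha_k\epsilon_k<+\infty$. For either algorithm, every subsequence $\{u_{k_j}\}$ with $\limsup_jN(u_{k_j})\le0$ converges strongly to $\bar u$.
\end{proposition}

\begin{proof}
By dominated convergence, $S_k/\beta_k=1/\beta_k+\sum_{i<k}(\beta_i/\beta_k)\alpha_i\epsilon_i\to0$. Theorem \ref{rates} then gives $Ku_k\to b$ and $\Phi(u_k)\to\Phi(\bar u)$. The subsequence is bounded. By weak lower semicontinuity, each of its weak cluster points is a solution of norm at most $\|\bar u\|$, and so equals $\bar u$. Thus $u_{k_j}\rightharpoonup\bar u$, and
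\[
\limsup_j\tfrac12\|u_{k_j}-\bar u\|^2=\limsup_j\big(N(u_{k_j})-\langle\bar u,u_{k_j}-\bar u\rangle\big)\le0 .\qedhere
\]
\end{proof}

We can now prove \cite[Theorems 3 and 4]{LZS}.

\begin{theorem}\label{strong}
Let Assumption \ref{ass} hold, with $\sum_k\alpha_k\epsilon_k<+\infty$ and $\beta_k\epsilon_k\to+\infty$. Then either algorithm satisfies
\[
\liminf_{k\to+\infty}\|u_k-\bar u\|=0 .
\]
If, moreover, $\|u_k\|<\|\bar u\|$ for all large $k$, or $\|u_k\|\ge\|\bar u\|$ for all large $k$, then $\|u_k-\bar u\|\to0$.
\end{theorem}

\begin{proof}
Suppose that $N(u_k)<0$ for infinitely many $k$. By Proposition \ref{sub}, $u_k\to\bar u$ along these indices. If they include all large $k$, the whole sequence converges.

Otherwise there is $m\ge2$ with $N(u_k)\ge0$ for all $k\ge m$. Then \eqref{main} gives
\[
\delta\beta_k\epsilon_kN(u_k)\le\cE_k\le\cE_m\qquad(k\ge m).
\]
Hence $N(u_k)\to0$, and Proposition \ref{sub} applies to the whole sequence.
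\end{proof}

\begin{remark}
In \cite[Theorem 4]{LZS} the ball condition is printed for $\{x_k\}$, whereas its proof, like Theorem 3 there, concerns the pair $\{(x_k,y_k)\}$. We have stated it for the pair. Example \ref{ex2} shows that this reading is necessary.
\end{remark}

This completes the proof of the four theorems. For regular parameters, a few more lines remove the ball condition. The argument parallels the proof of \cite[Theorem 3.3]{LHX}.

\begin{corollary}\label{full}
Let Assumption \ref{ass} hold, with $\sum_k\alpha_k\epsilon_k<+\infty$, $\beta_k\epsilon_k\to+\infty$ and $S_k=\cO(\beta_k\epsilon_k)$. Then $\|u_k-\bar u\|\to0$ for either algorithm.
\end{corollary}

\begin{proof}
Let $\tau>0$. There is $m\ge2$ with $N(u_k)\ge-\tau$ for all $k\ge m$, since a subsequence with $N<-\tau$ would converge to $\bar u$ by Proposition \ref{sub}, contradicting $N(\bar u)=0$. By \eqref{main} and \eqref{w},
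\[
\delta\beta_k\epsilon_kN(u_k)\le\cE_k\le\cE_m+\tau(S_k+\delta\beta_m\epsilon_m).
\]
Divide by $\delta\beta_k\epsilon_k$, let $k\to+\infty$, and then let $\tau\to0$. We obtain $\limsup_kN(u_k)\le0$, so Proposition \ref{sub} applies.
\end{proof}

The corollary covers the choice $\alpha_k=1/k$, $\beta_k=k$, $\epsilon_k=1/\sqrt k$ of \cite[Example 2]{LZS}.

\section{The non-separable problem}

Take $\mathcal Y=\{0\}$, $g=0$ and $B=0$. Then \eqref{P} becomes $\min\{f(x):Ax=b\}$, and Algorithm \ref{A1} becomes Algorithm 3 of \cite{LZS}. Theorems \ref{rates} and \ref{strong} apply with $u_k=x_k$ and give the two corollaries in \cite[Section 5]{LZS}.

\section{Examples}

The first example explains why Proposition \ref{sub} uses feasibility as well as the Lagrangian gap.

\begin{example}
Let $f=g=0$ on $\mathbb R$, with the constraint $x+y=2$. Then $\lambda^*=0$ and $\bar u=(1,1)$. Every point minimizes $\cL(\cdot,\lambda^*)$, and the minimizer of $\cL(\cdot,\lambda^*)+\frac\epsilon2\|\cdot\|^2$ is $0$ for every $\epsilon>0$. Thus minimizers of $\cL(\cdot,\lambda^*)$ need not solve \eqref{P}, and the regularized minimizers need not approach $\bar u$. Both properties are used in \cite[Section 4]{LZS}. The third case there also selects iterates exactly on the sphere $\|u\|=\|\bar u\|$, which a discrete sequence can cross without meeting. The proof of Theorem \ref{strong} needs none of these steps.
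\end{example}

The second example shows that the whole sequence need not converge in Theorem \ref{strong}.

\begin{example}\label{ex2}
Let all three spaces be $\mathbb R$. Take $A=B=0$, $b=0$, $f=0$, $\mu_f=\mu_g=0$, $\delta=\gamma=1$ and $u_1=(0,2)$. Then $x_k=0$ for all $k$. By \eqref{opt}, the iterates of both algorithms are characterized by
\begin{equation}\label{ex}
H_{k+1}=y_{k+1}+\frac{y_{k+1}-y_k}{\alpha_k},\qquad
\zeta_k:=-\epsilon_ky_{k+1}-\frac{H_{k+1}-H_k}{\alpha_k\beta_k}\in\partial g(y_{k+1}).
\end{equation}
We prescribe the iterates first and construct $g$ afterwards. Put
\[
e_n=2^{-n^2},\qquad c_n=n/e_n,\qquad a_n=1-2^{-n},\qquad a_n'=a_n+2^{-n-2}.
\]
For $n=n_0,n_0+1,\dots$ in turn, perform the following three steps. The last two columns are computed from \eqref{ex}, with asymptotics as $n\to+\infty$ that are uniform in $n_0$.
\[
\begin{array}{ccc|c|cc}
\alpha_k&\beta_k&\epsilon_k&y_{k+1}&H_{k+1}&\zeta_k\\ \hline
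c_{n+1}/c_n&c_n&e_n&a_n&\cO(1)&\sim-e_n\\
2^{-n-4}/n&c_{n+1}&e_{n+1}&a_n'&a_n'+4n&\sim-n2^{n+6}e_{n+1}\\
1&c_{n+1}&e_{n+1}&2&4-a_n'&\sim2e_{n+1}
\end{array}
\]
The parameters satisfy Assumption \ref{ass}. In the $n$th block, $\beta_k\epsilon_k\ge n$ and $\alpha_k\epsilon_k\le2^{2n+2-n^2}$, so they also satisfy the hypotheses of Theorem \ref{strong}.

Since $e_n=2^{2n+1}e_{n+1}$, we can choose $n_0$ so large that the values $\zeta_k$ assigned to the points $a_{n_0}<a_{n_0}'<a_{n_0+1}<\cdots$ are negative and increase to $0$, while those assigned to the point $2$ are positive. Interpolate the negative values linearly, and extend by a constant to the left of $a_{n_0}$ and by $0$ on $[1,2]$. This defines a continuous nondecreasing function $\varphi$ on $(-\infty,2]$. Set $g(y)=\int_1^y\varphi$ for $y\le2$ and $g(y)=+\infty$ for $y>2$.

Then $g$ is proper, convex and lower semicontinuous, $g'=\varphi$ on $(-\infty,2)$, and $\partial g(2)=[0,+\infty)$. Hence \eqref{ex} holds at every step. Here $\mathbb S=\mathbb R\times[1,2]$ and $\bar u=(0,1)$, but $u_k=(0,2)$ infinitely often. Note also that $|x_k|<\|\bar u\|$ for every $k$.
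\end{example}

\section{Conclusion}

The convergence theorems of \cite{LZS}, for the joint and the splitting algorithm alike, follow from the inequality \eqref{main} and two convex combinations. The same inequality removes the ball condition when $S_k=\cO(\beta_k\epsilon_k)$, and Example \ref{ex2} shows that some additional hypothesis is needed to do so. We do not know the weakest condition on the parameters that forces the whole sequence to converge.

\end{document}
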